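\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\title{\LARGE \bf On the Instability Theorem for the Intelligent Proportional Controller: A Proof without Characteristic Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belhadjoudja, Maghenem, and Witrant gave conditions under which a strictly causal scalar linear system is unstable, or not exponentially stable, under the \textit{intelligent proportional controller} with exact output derivative and delayed input. Their proof quotes theorems on the root chains of neutral and advanced-type systems. We prove their theorem in full using only the mean value theorem and the unique solvability of linear ordinary differential equations. We write down a closed-loop trajectory that starts as a train of narrow pulses, and compare the heights of its first and last pulses. All cases follow from one inequality. Separately, we reprove their sufficient conditions for exponential stability, which turn out to hold only for first-order systems.
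\end{abstract}

\section{Introduction}

Model-free control, in the sense of Fliess and Join \cite{FJ}, cancels the unknown part of a system by means of an online estimate. Its simplest instance is the intelligent proportional (iP) controller. Belhadjoudja, Maghenem, and Witrant \cite{BMW} studied this controller on linear systems, with an estimate built from the exact output derivative and a delayed input. Their main theorem \cite[Theorem 1]{BMW} excludes exponential stability when the relative degree exceeds one. For relative degree one, it identifies gains that cause instability or prevent exponential stability. A sampled version of the loop, for first-order systems, is analyzed in \cite{B26}.

The proof in \cite{BMW} is spectral. It classifies the closed loop as neutral or advanced, and quotes for each class a theorem on the infinite chains of roots of an exponential polynomial. The analytic work lies in these theorems; see \cite{Pon,Krall,BC}. Infinitely many roots can also be obtained from Picard's great theorem, as in \cite{Fra}, or from Hadamard's factorization theorem, which again places the work in a result of complex analysis. In the time domain, the closest idea we know is the classical propagation of discontinuities \cite{BC,Kha,Ung}. In a neutral system, a jump is multiplied by a fixed factor after each delay, which explains why the associated difference equation must be stable; see also \cite[Chapter 9]{HVL}. For a system of order two or more, however, such a jump occurs in a derivative of the output, and does not by itself bound the output from below. In an advanced-type system, the solution becomes less regular at each step.

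In this paper, we replace the jump by a smooth pulse, prepared so that the closed loop can be followed over any prescribed number of delay intervals by differentiation alone. The closed loop reads $Ry(t)=Py(t-\tau)$ for two commuting differential operators $P$ and $R$. Hence, it produces the successive pulses
\[
R^Nf,\quad PR^{N-1}f,\quad \ldots,\quad P^Nf .
\]
When $f$ is narrow, the leading coefficients of $P$ and $R$ control the heights of these pulses, and the theorem follows. The proof uses no complex numbers and no theory of delay equations, and it treats neutral and advanced-type systems together. It does not locate the characteristic roots, which the proof in \cite{BMW} does as an intermediate step.

We add two complements, which the main proof does not use. The first shows that the theorem survives when the initial data are measured together with finitely many derivatives. The second is a direct proof of the stability result \cite[Theorem 2]{BMW}.

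Section \ref{sec:problem} describes the closed loop, and Section \ref{sec:prelim} introduces pulses. The results are proved in Section \ref{sec:main} and illustrated in Section \ref{sec:ex}.

\textbf{Notation.} We write $D:=d/dt$, $y_\tau(t):=y(t-\tau)$, and $\|f\|:=\sup_{t\in\mathbb{R}}|f(t)|$. \textit{Smooth} means $C^\infty$. An \textit{operator} is a polynomial in $D$ with constant real coefficients. Operators commute with each other and with time shifts. The Euclidean norm is $|\cdot|$, and $\mu(A):=\max_{|v|=1}v^\top Av$ is the logarithmic norm of a real square matrix $A$.

\section{Problem Statement}\label{sec:problem}

Let $a>b\geq0$ be integers. The system to be controlled is
\begin{equation}\label{plant}
Py=Qu,
\end{equation}
with scalar output $y$ and scalar input $u$, where
\begin{align*}
P&:=\alpha_1D^a+\dots+\alpha_{a+1},\\
Q&:=\beta_1D^b+\dots+\beta_{b+1},\qquad \alpha_1\beta_1\neq0.
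\end{align*}
Given $\alpha\neq0$, $K\in\mathbb{R}$, and $\tau>0$, the iP controller is $u=-(Ky+\hat F)/\alpha$ with $\hat F=\dot y-\alpha u_\tau$. Equivalently,
\begin{equation}\label{ip}
u-u_\tau+\alpha^{-1}(D+K)y=0.
\end{equation}
A \textit{trajectory} is a pair $(y,u)$ that satisfies \eqref{plant} for $t\geq-\tau$ and \eqref{ip} for $t\geq0$. Define
\begin{equation}\label{R}
R:=P+\alpha^{-1}(D+K)Q=:\bar\alpha_1D^a+\dots+\bar\alpha_{a+1},
\end{equation}
where $\bar\alpha_1$ may vanish. Applying $Q$ to \eqref{ip} shows that the output of a smooth trajectory solves the closed-loop equation studied in \cite{BMW}, namely
\begin{equation}\label{loop}
Ry=Py_\tau,\qquad t\geq0.
\end{equation}

As in \cite{BMW}, the origin is \textit{exponentially stable} if there are $\kappa,\sigma>0$ such that every solution of \eqref{loop} satisfies
\begin{equation}\label{est}
|y(t)|\leq\kappa e^{-\sigma t}\sup_{s\in[-\tau,0]}|y(s)|,\qquad t\geq0.
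\end{equation}
It is \textit{unstable} if it is not Lyapunov stable. By linearity, Lyapunov stability implies \eqref{est} with $\sigma=0$. We will contradict \eqref{est} using smooth trajectories defined for all times, so the choice of a class of solutions plays no role.

\section{Preliminaries}\label{sec:prelim}

Let $\mathcal{E}$ be the space of smooth functions $\mathbb{R}\to\mathbb{R}$ that vanish on $(-\infty,-\tau]$. Every nonzero operator $S$ is a bijection of $\mathcal{E}$: the function $S^{-1}f$ is the unique solution of the linear equation $Sx=f$ with zero Cauchy data at $-\tau$.

For $0<\varepsilon\leq\min\{1,\tau\}$, an \textit{$\varepsilon$-pulse} is a smooth function that vanishes outside $(-\varepsilon,0)$. Such functions belong to $\mathcal{E}$, and operators map $\varepsilon$-pulses to $\varepsilon$-pulses. On a narrow pulse, the highest derivative dominates.

\begin{lemma}\label{lem:pulse}
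Let $c:=\sum_{i=2}^{a+1}(|\alpha_i|+|\bar\alpha_i|)$ and $c\varepsilon<|\alpha_1|$. For every $\varepsilon$-pulse $f$ and every integer $N\geq1$,
\begin{align*}
\|P^Nf\|&\geq(|\alpha_1|-c\varepsilon)^N\|f^{(aN)}\|,\\
\|R^Nf\|&\leq(|\bar\alpha_1|+c\varepsilon)^N\|f^{(aN)}\|.
\end{align*}
\end{lemma}

\begin{proof}
The mean value theorem gives $\|f^{(j)}\|\leq\varepsilon\|f^{(j+1)}\|$. Since $\varepsilon\leq1$, it follows that
\begin{equation}\label{mvt}
\|f^{(j)}\|\leq\varepsilon\|f^{(k)}\|\qquad\text{whenever } j<k.
\end{equation}
Thus, $Pf-\alpha_1f^{(a)}$ and $Rf-\bar\alpha_1f^{(a)}$ have norm at most $c\varepsilon\|f^{(a)}\|$, which proves the case $N=1$. The general case follows by induction, because $P$ and $R$ commute with $D^a$.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{An Explicit Closed-Loop Trajectory}

The next lemma combines the method of steps with the classical partial-state parametrization $y=Qx$, $u=Px$ of \eqref{plant}; see \cite{Kai}.

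\begin{lemma}\label{lem:train}
Suppose that $R\neq0$. For every $\varepsilon$-pulse $\psi$ and every integer $N\geq1$, there is a smooth trajectory such that, for all $s\in[-\tau,0]$,
\begin{gather*}
y(s)=R^NQ\psi(s),\qquad u(s)=R^NP\psi(s),\\
y(N\tau+s)=P^NQ\psi(s).
\end{gather*}
\end{lemma}

\begin{proof}
With negative powers of $R$ taken in $\mathcal{E}$, set
\[
x_n:=P^nR^{N-n}\psi,\qquad x(t):=\sum_{n=0}^\infty x_n(t-n\tau).
\]
Each $x_n$ is in $\mathcal{E}$, so the sum is locally finite and $x$ is smooth. Since $Rx_{n+1}=Px_n$, the difference $Rx-Px_\tau$ telescopes to $Rx_0$, which vanishes for $t\geq0$. The pair $(y,u):=(Qx,Px)$ satisfies \eqref{plant}. It also satisfies \eqref{ip} for $t\geq0$, since the left-hand side of \eqref{ip} equals $Rx-Px_\tau$. Finally, $x_0,\dots,x_N$ are $\varepsilon$-pulses, and the terms with $n>N$ vanish for $t\leq N\tau$. Hence, $x(n\tau+s)=x_n(s)$ for $0\leq n\leq N$ and $s\in[-\tau,0]$. Take $n=0$ and $n=N$.
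\end{proof}

\subsection{Instability and Lack of Exponential Stability}

\begin{theorem}[{\cite[Theorem 1]{BMW}}]\label{thm:main}
Let $a>b$, $\alpha\neq0$, $K\in\mathbb{R}$, and $\tau>0$. The origin of the closed loop \eqref{plant}--\eqref{ip} has the following properties.
\begin{enumerate}
\item It is not exponentially stable when $a>b+1$.
\item It is unstable when $a=b+1$, $\alpha=-\beta_1/\alpha_1$, and either $\alpha\alpha_{a+1}\neq-K\beta_{b+1}$ or $\alpha\alpha_i\neq-(K\beta_{i-1}+\beta_i)$ for some $i\in\{2,\dots,b+1\}$.
\item When $a=b+1$ and $\alpha\neq-\beta_1/\alpha_1$, let
\[
L:=\left|\frac{\alpha_1}{\alpha_1+\beta_1/\alpha}\right|.
\]
The origin is unstable if $L>1$, and not exponentially stable if $L=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We claim that, if $R\neq0$ and \eqref{est} holds for some $\sigma\geq0$, then
\begin{equation}\label{key}
|\alpha_1|\leq e^{-\sigma\tau}|\bar\alpha_1|.
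\end{equation}
Take $\varepsilon$ as in Lemma \ref{lem:pulse}, a nonzero $\varepsilon$-pulse $\psi$, and $f:=Q\psi$. On the trajectory of Lemma \ref{lem:train}, estimate \eqref{est} gives
\[
\|P^Nf\|\leq\kappa e^{-\sigma(N-1)\tau}\|R^Nf\|.
\]
Apply Lemma \ref{lem:pulse} to both sides and divide by $\|f^{(aN)}\|$, which is nonzero because $D^{aN}Q$ is injective on $\mathcal{E}$. We obtain
\[
(|\alpha_1|-c\varepsilon)^N\leq\kappa e^{-\sigma(N-1)\tau}(|\bar\alpha_1|+c\varepsilon)^N.
\]
Taking $N$th roots, and letting first $N\to\infty$ and then $\varepsilon\to0$, proves \eqref{key}.

It remains to read off the coefficients of $R$ from \eqref{R}. In case 1, $\bar\alpha_1=\alpha_1\neq0$, so \eqref{key} excludes $\sigma>0$. In the other two cases, with $\beta_0:=\beta_{b+2}:=0$,
\[
\bar\alpha_i=\alpha_i+(K\beta_{i-1}+\beta_i)/\alpha,\qquad 1\leq i\leq a+1.
\]
The hypotheses of case 2 say that $\bar\alpha_1=0$ and $R\neq0$, so \eqref{key} excludes $\sigma=0$. In case 3, $\bar\alpha_1\neq0$ and \eqref{key} reads $L\leq e^{-\sigma\tau}$. This excludes $\sigma=0$ if $L>1$, and $\sigma>0$ if $L=1$.
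\end{proof}

\subsection{Stronger Norms on the Initial Data}

The proof of the main theorem is now complete. Estimate \eqref{est} measures the initial data by the size of $y$ alone, whereas other common definitions also involve derivatives, or the input. The same trajectories cover these definitions.

\begin{proposition}\label{prop:norm}
For every integer $m\geq0$, Theorem \ref{thm:main} remains true when the initial data are measured by
\[
\max_{0\leq j\leq m}\ \sup_{s\in[-\tau,0]}\big(|y^{(j)}(s)|+|u^{(j)}(s)|\big).
\]
\end{proposition}

\begin{proof}
Suppose that $R\neq0$ and that smooth trajectories satisfy \eqref{est}, for some $\sigma\geq0$, with this norm on the right. It suffices to prove \eqref{key}. Take $\varepsilon$ as in Lemma \ref{lem:pulse} and so small that, by \eqref{mvt}, $\|Qf\|\geq|\beta_1|\|f\|/2$ for all $\varepsilon$-pulses $f$.

We use the standard pulse $\psi(t):=g(-t)g(t+\varepsilon)$, where $g(t):=e^{-1/t}$ for $t>0$ and $g(t):=0$ otherwise. For $t>0$, Cauchy's estimate on the circle $|z-t|=t/2$ gives
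\[
|g^{(k)}(t)|\leq k!\,(2/t)^ke^{-2/(3t)}\leq3^k(k!)^2.
\]
By Leibniz's rule, we get
\begin{equation}\label{gevrey}
\|\psi^{(k)}\|\leq6^k(k!)^2.
\end{equation}

Let $M_N:=\|\psi^{(aN)}\|>0$, $h:=m+1$, $p:=|\alpha_1|-c\varepsilon>0$, and $r:=|\bar\alpha_1|+c\varepsilon>0$. Consider the trajectory of Lemma \ref{lem:train}. By Lemma \ref{lem:pulse}, \eqref{mvt}, and $a+m\leq ah$, its initial norm is at most $Cr^NM_{N+h}$, with $C$ independent of $N$. Also, $\|P^NQ\psi\|\geq|\beta_1|p^NM_N/2$. The assumed estimate therefore yields a constant $\delta>0$ such that
\[
M_{N+h}\geq\delta q^NM_N\quad\text{for all } N\geq1,\qquad q:=pe^{\sigma\tau}/r.
\]
Multiplying these inequalities for $N=h,2h,\dots,(k-1)h$ gives
\[
\log M_{kh}\geq\tfrac12hk(k-1)\log q-O(k).
\]
By \eqref{gevrey}, the left-hand side is at most $O(k\log k)$. Hence, $q\leq1$, and letting $\varepsilon\to0$ proves \eqref{key}.
\end{proof}

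\subsection{The Stability Result}

In \cite{BMW}, the next theorem is deduced from a matrix criterion for neutral systems. We observe that its hypotheses force $a=1$. A scalar energy estimate then suffices, after the classical transformation that moves the delayed terms under the derivative; see, e.g., \cite{Fri}.

For $\bar\alpha_1\neq0$, define $A_i:=(\alpha_i-\bar\alpha_i)/\bar\alpha_1$ and the row vectors $\xi:=(A_{a+1},\dots,A_2)$ and $\eta:=(\alpha_{a+1},\dots,\alpha_2)$. Let $\hat A$ be the $a\times a$ companion matrix whose first $a-1$ rows are $[\,0\ \ I_{a-1}\,]$ and whose last row is $\xi$.

\begin{theorem}[{cf.\ \cite[Theorem 2]{BMW}}]\label{thm:stab}
Suppose that $a=b+1$, $\bar\alpha_1\neq0$, $\hat A$ is Hurwitz, and
\begin{gather}
|\alpha_1|+\tau|\eta|<|\bar\alpha_1|,\label{c1}\\
|\xi|\,(|\alpha_1|+\tau|\eta|)+|\bar\alpha_1|\,\mu(\hat A)<0.\label{c2}
\end{gather}
Then $a=1$, and the origin is exponentially stable: there are $\kappa,\sigma>0$ such that every locally absolutely continuous solution of \eqref{loop} satisfies \eqref{est}.
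\end{theorem}

\begin{proof}
If $a\geq2$, then $\mu(\hat A)\geq\hat A_{11}=0$, contradicting \eqref{c2}. So $a=1$, and $\lambda:=-A_2>0$ because $\hat A=A_2$ is Hurwitz. Set
\[
v(t):=\frac{1}{\bar\alpha_1}\Big(\alpha_1y(t-\tau)-\alpha_2\int_0^\tau y(t-s)\,ds\Big)
\]
and $w:=y-v$. Equation \eqref{loop} becomes $\dot w=-\lambda y$. By \eqref{c1}, there is $\sigma\in(0,\lambda/2]$ such that
\[
\theta:=e^{\sigma\tau}(|\alpha_1|+\tau|\alpha_2|)/|\bar\alpha_1|<1.
\]
Let $(Y,V,W):=e^{\sigma t}(y,v,w)$ and $M:=\sup_{[-\tau,0]}|y|$. For $T>0$ and $p\in\{2,\infty\}$, Minkowski's inequality gives
\begin{equation}\label{mink}
\|V\|_{L^p(0,T)}\leq\theta\|Y\|_{L^p(-\tau,T)}.
\end{equation}
Since $2WY=W^2+Y^2-V^2$ and $2\sigma\leq\lambda$,
\[
D(W^2)=2\sigma W^2-2\lambda WY\leq\lambda(V^2-Y^2).
\]
Integrating, and using $|W(0)|\leq2M$ and \eqref{mink} with $p=2$, we get $W(T)^2\leq(4+\lambda\tau)M^2$ for all $T\geq0$. Now, $Y=W+V$ on $[0,T]$ and $|Y|\leq M$ on $[-\tau,0]$. Hence, by \eqref{mink} with $p=\infty$,
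\[
(1-\theta)\|Y\|_{L^\infty(-\tau,T)}\leq\sqrt{4+\lambda\tau}\,M.
\]
This is \eqref{est} with $\kappa=\sqrt{4+\lambda\tau}/(1-\theta)$.
\end{proof}

\section{Examples}\label{sec:ex}

We follow the pulses in two of the systems simulated in \cite{BMW}.

\begin{example}
For $\dot y=y+u$ and $\alpha=-1$, we have $P=D-1$ and $R=-(1+K)$. If $K\neq-1$, an initial $\varepsilon$-pulse $f$ is followed by the pulse $(f-\dot f)/(1+K)$. By \eqref{mvt}, its height is at least $(\varepsilon^{-1}-1)\|f\|/|1+K|$. The amplification over a single delay interval is therefore unbounded as $\varepsilon\to0$.
\end{example}

\begin{example}
For $\ddot y=y+u$, we have $\alpha_1=\bar\alpha_1=1$ for all $\alpha\neq0$ and $K$. In Lemma \ref{lem:train}, with $\psi\neq0$ and $c\varepsilon<1$, the ratio of the heights of the last and first output pulses is at least
\[
\Big(\frac{1-c\varepsilon}{1+c\varepsilon}\Big)^N\geq1-2Nc\varepsilon.
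\]
Thus, for every $N$, some trajectory retains at least half of its initial height after $N$ delay intervals.
\end{example}

\section{Conclusion}

We derived every case of \cite[Theorem 1]{BMW} from inequality \eqref{key}, which comes from comparing two pulses of one explicit trajectory. The theorem persists when the initial data are measured with finitely many derivatives. We also reproved \cite[Theorem 2]{BMW} and showed that it concerns first-order systems only. Certifying exponential stability for higher-order systems of relative degree one therefore requires other conditions.

\end{document}
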